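# A SHORT PROOF THAT A MODIFIED ROBBINS–MONRO PROCEDURE CONVERGES FROM BELOW

Claude

*Autonomous unpublished manuscript*

> Anbar (1977) added a correction to the Robbins–Monro procedure so that, with probability one, it converges to the zero of a regression function and exceeds it only finitely often. A short self-contained proof of his theorem is given, under his assumptions on the regression function, the errors and the steps. The printed statement needs two repairs: a factor $2^{1/2}$ in the threshold, and a bound on the corrections which his proof uses but his theorem omits. Only the lower half of that bound is assumed here. Examples show that the statement is false if either repair is left out.

**1. Introduction.** Suppose that an experiment performed at level $x$ yields a response $Y(x)$ with mean $M(x)$ and variance $\sigma^2(x)$, both Borel functions of $x$. The function $M$ has a single zero $\theta$, which is taken to be $0$ throughout. Starting from any random variable $X_1$, put

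$$X_{n+1}=X_n-An^{-1}(Y_n+b_n),\qquad n=1,2,\cdots. \tag{1}$$

Here $A>0$ and the $b_n$ are constants, and given $\mathscr F_n=\mathscr F(X_1,\cdots,X_n)$ the observation $Y_n$ is distributed as $Y(X_n)$. The case $b_n\equiv0$ is the Robbins–Monro (R–M) process.

Anbar (1977) introduced the corrections $b_n$ for problems, such as the search for a dose, in which too high a level is harmful. Write $\alpha=M'(0)$, $\sigma=\lim_{x\to0}\sigma(x)$ and $a=\alpha A$, and suppose that $a>\frac12$. The accumulated effect of the corrections is measured by

$$D_0=0,\qquad D_n=(1-an^{-1})D_{n-1}+An^{-1}b_n. \tag{2}$$

Let $\log_2n=\log\log n$, $r_n=(2n^{-1}\log_2n)^{1/2}$ and $\sigma_A=A\sigma(2a-1)^{-1/2}$. Anbar's main result is his Theorem 2. In its correct form it says that, under the regularity conditions (5)–(7) and (9) below, a.s. $X_n\to0$ and $X_n>0$ only finitely often, provided that

$$\liminf_{n\to\infty}D_n/r_n>\sigma_A, \tag{3}$$

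$$b_n\ge-Cr_n\qquad\text{for some } C>0\text{ and all } n\ge3. \tag{4}$$

This differs from the printed statement in two respects. First, Anbar's condition (22) amounts to (3) with $2^{-1/2}\sigma_A$ on the right, because a factor is missing from the law of the iterated logarithm as he quotes it. Second, his lemmas assume $|b_n|\le Cr_n$ (his condition (11)), but his theorem does not list this assumption. Condition (4) is weaker than that bound, and it holds whenever the corrections are nonnegative. Both repairs are justified by counterexamples in Section 5.

Anbar obtains convergence from the theorem of Robbins and Siegmund (1971). He then estimates $EX_n^2$, turns the estimate into an a.s. bound on the nonlinear remainder by dyadic blocking, and takes the iterated logarithm law from Heyde (1974). Such laws for stochastic approximation were also proved by Gaposhkin and Krasulina (1974) and Pelletier (1998). The more recent treatment of Zhang (2016) likewise finds a rate of convergence first and inserts it in the remainder, and then uses a strong approximation theorem. One-sided convergence was pursued by Krasulina (1980, 1985, 2018), whose papers I know only from their abstracts.

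The proof below rests on the observation that no preliminary rate is needed. The inequality which proves convergence also gives $\sum|X_n|/n<\infty$ (Section 2). This makes the nonlinear part of $M$ a summable perturbation of a linear recursion, and one estimate along each path disposes of it (Section 4). The required half of the iterated logarithm law is proved in full, without truncation (Section 3). The probabilistic tools are the convergence of $L^2$-bounded martingales, the maximal inequality for positive supermartingales and the Borel–Cantelli lemma.

The separate devices have known sources. Adding the tail of the error series to the iterate is standard in stochastic approximation, and summable perturbations are treated as in Levinson (1948). The supermartingale of Section 3 is a variant of those of Catoni (2012) and Wang and Ramdas (2023). The use of a sequence of exponential bounds follows Darling and Robbins (1967). Ramdas and Martinez-Taboada (2026) also reach the sharp constant by combining a correction of order higher than two with an asymptotically fine grid.

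**2. Convergence of the process.** Put $Z_n=M(X_n)-Y_n$. By (1), $Z_n$ is $\mathscr F_{n+1}$-measurable. Also $E(Z_n\mid\mathscr F_n)=0$ and $E(Z_n^2\mid\mathscr F_n)=\sigma^2(X_n)$.

THEOREM 1. *Suppose that*

$$K_1\le M(x)/x\le K\qquad\text{for some } K_1,K>0\text{ and all } x\ne0, \tag{5}$$

$$\sup_xE|Y(x)-M(x)|^p<\infty\qquad\text{for some } p>2, \tag{6}$$

$$\sum|b_n|/n<\infty. \tag{7}$$

*Then the process* (1) *satisfies*

$$X_n\to0\qquad\text{and}\qquad\sum|X_n|/n<\infty\qquad\text{a.s.} \tag{8}$$

PROOF. Since $EZ_n^2$ is bounded, the series $\tau_n=A\sum_{j\ge n}Z_j/j$ converges a.s. and $E\tau_n^2=O(n^{-1})$. Hence a.s. $\tau_n\to0$ and $\sum|\tau_n|/n<\infty$, the last sum having finite mean.

Write $M(X_n)=k_nX_n$ with $K_1\le k_n\le K$, and let $R_n=X_n+\tau_n$. Then (1) becomes

$$R_{n+1}=(1-Ak_nn^{-1})R_n+An^{-1}(k_n\tau_n-b_n).$$

For $n\ge AK$ this gives

$$|R_{n+1}|+AK_1n^{-1}|R_n|\le|R_n|+An^{-1}(K|\tau_n|+|b_n|).$$

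The last term is a.s. summable. Therefore $|R_n|$ converges and $\sum|R_n|/n<\infty$, which forces the limit to be $0$. As $X_n=R_n-\tau_n$, (8) follows. ∎

**3. An auxiliary lemma.** From now on assume also that, as $x\to0$,

$$M(x)=\alpha x+O(x^2)\quad\text{and}\quad\sigma(x)\to\sigma,\qquad\text{with } a=\alpha A>\tfrac12. \tag{9}$$

As usual it is understood that $\sigma(0)=\sigma$; the Remark in Section 4 removes this convention. Conditions (5)–(7) and (9) follow from Anbar's conditions (4), (6), (7), (9), (10), (18) and (19). In particular his $2AK_1>1$ implies $a>\frac12$, since $\alpha\ge K_1$.

Put $\gamma=a-\frac12$. Fix an integer $n_0\ge\max(3,2a)$ and let $g_n=\Gamma(n+1)/\Gamma(n+1-a)$ for $n\ge n_0$. Then $g_n\sim n^a$, so that $g_nr_n\sim n^\gamma(2\log_2n)^{1/2}\to\infty$. For $n>n_0$,

$$g_{n-1}=(1-an^{-1})g_n\ge\tfrac12g_n.$$

Consequently, whenever $u_n=(1-an^{-1})u_{n-1}+An^{-1}f_n$ for all $n$,

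$$g_nu_n=g_mu_m+A\sum_{j=m+1}^ng_jf_j/j,\qquad n_0\le m\le n. \tag{10}$$

In analogy with (2), define the accumulated error by

$$W_0=0,\qquad W_n=(1-an^{-1})W_{n-1}+An^{-1}Z_n.$$

LEMMA. *Under* (5)–(7) *and* (9), $\limsup|W_n|/r_n\le\sigma_A$ *a.s.*

PROOF. One may take $p\le3$ in (6). Let $\xi_j=Ag_jZ_j/j$ and, summing over $n_0<j\le n$, put

$$S_n=\sum\xi_j,\qquad V_n=\sum E(\xi_j^2\mid\mathscr F_j),\qquad T_n=\sum|\xi_j|^p.$$

By Theorem 1, $\sigma(X_j)\to\sigma$ a.s. Moreover $E|\xi_j|^p=O(j^{p\gamma-p/2})$, so $\sum_jj^{-p\rho}|\xi_j|^p$ has finite mean if $\rho\in(0,\gamma)$ is close enough to $\gamma$. These two facts give

$$n^{-2\gamma}V_n\to\sigma_A^2\qquad\text{and}\qquad T_n=O(n^{p\rho})\qquad\text{a.s.} \tag{11}$$

For every real $x$,

$$\exp(x-|x|^p)\le1+x+\tfrac12x^2.$$

Indeed, for $x\le0$ the right side is at least $e^x$, and for $x\ge1$ the left side is at most $1$. For $0<x<1$ one has $e^x\le1+x+\frac12x^2+x^3\le(1+x+\frac12x^2)\exp(x^p)$.

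Put $x=t\xi_j$, take the conditional expectation given $\mathscr F_j$, and use $1+y\le e^y$. It follows that for each real $t$

$$\exp(tS_n-\tfrac12t^2V_n-|t|^pT_n),\qquad n\ge n_0,$$

is a positive supermartingale starting at $1$. The probability that it ever exceeds $k(\log k)^2$ is thus at most $k^{-1}(\log k)^{-2}$. Apply this with $t=\pm t_k$, where $t_k=\exp(-k/\log k)$ and $k\ge3$. By the Borel–Cantelli lemma, a.s. for all large $k$ and all $n\ge n_0$,

$$t_k|S_n|\le\tfrac12t_k^2V_n+t_k^pT_n+\log k+2\log_2k. \tag{12}$$

Let $v>\sigma_A$. Since $t_k\downarrow0$ and $t_{k+1}/t_k\to1$, one can choose $k=k(n)\to\infty$ with

$$t_k\sim v^{-1}n^{-\gamma}(2\log_2n)^{1/2}.$$

Then $k/\log k\sim\gamma\log n$, whence $\log k\sim\log_2n$. By (11), $t_k^pT_n\to0$ and the right side of (12) is $(\sigma_A^2v^{-2}+1+o(1))\log_2n$. This is eventually less than $2\log_2n$, so $|S_n|\le(v+o(1))g_nr_n$. By (10), $g_nW_n=S_n+g_{n_0}W_{n_0}$, and the lemma follows on letting $v\downarrow\sigma_A$. ∎

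**4. Approximation from below.** Assume now (3) and (4) as well, and put $B_n=g_nD_n$. By (3) there are $c>0$ and $n_1\ge n_0$ such that $B_n\ge cg_nr_n$ for $n\ge n_1$. In particular $B_n\to\infty$. Since $\gamma>0$, one has $\sum_{n_0<j\le n}g_jr_j/j=O(g_nr_n)$. Hence by (10) and (4) there is a constant $L$ such that

$$B_m\le B_n+AC\sum_{j=m+1}^ng_jr_j/j\le LB_n,\qquad n_1\le m\le n. \tag{13}$$

Let $\delta(x)=M(x)-\alpha x$. By (5) and (9) there is a $C_1$ with $|\delta(x)|\le C_1x^2$ for all $x$. Define $\Delta_n$ by

$$X_{n+1}=W_n-D_n+\Delta_n.$$

Comparing (1) with the recursions for $W_n$ and $D_n$ gives

$$\Delta_n=(1-an^{-1})\Delta_{n-1}-An^{-1}\delta(X_n). \tag{14}$$

Fix a path on which (8) and the conclusion of the Lemma hold. On this path $\limsup|W_n|/D_n<1$, by (3). Given $0<\varepsilon<1$, choose $N\ge n_1$ so large that

$$|W_n|\le D_n\quad\text{for } n\ge N\qquad\text{and}\qquad2AC_1\sum_{j>N}|X_j|/j\le\varepsilon.$$

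Let $U_n=\max_{N\le m\le n}g_m|\Delta_m|$. For $N<j\le n$, (13) yields

$$g_j|X_j|\le2g_{j-1}(|\Delta_{j-1}|+2D_{j-1})\le2(U_n+2LB_n).$$

Applying (10) to (14), one obtains

$$U_n\le U_N+AC_1\sum_{j=N+1}^n(g_j|X_j|)\,|X_j|/j\le U_N+\varepsilon(U_n+2LB_n).$$

Since $B_n\to\infty$, it follows that

$$\limsup|\Delta_n|/D_n\le\limsup U_n/B_n\le2L\varepsilon/(1-\varepsilon).$$

As $\varepsilon$ is arbitrary, $\Delta_n=o(D_n)$. Therefore

$$\limsup X_{n+1}/D_n=\limsup W_n/D_n-1<0.$$

Since $D_n>0$ for large $n$, this proves the main result.

THEOREM 2. *Let $\{X_n\}$ be the process* (1), *with $\theta=0$. Assume the regularity conditions* (5)–(7) *and* (9), *and let the corrections satisfy* (3) *and* (4). *Then, with probability one, $X_n\to\theta$ and $X_n<\theta$ for all sufficiently large $n$.*

For instance, let $b_n=br_n$ for $n\ge3$, with $b>0$. Then (4) and (7) hold, and (10) gives $D_n\sim Abr_n/\gamma$. So (3) holds when $b>\frac12\sigma(2\alpha A-1)^{1/2}$.

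REMARK. Theorem 2 remains true if $\sigma(0)\ne\sigma$. Only the upper bound on $V_n$ in (11) was used, so the one case to consider is $\sigma(0)>\sigma$. Let $I_n$ be the indicator of $\{X_n=0\}$ and let $\zeta_n=Z_n\operatorname{sgn}X_n+|Z_n|I_n$. Then

$$|X_{n+1}|\ge|X_n|+An^{-1}(\zeta_n-K|X_n|-|b_n|),$$

so by (7) and (8) the partial sums of $\sum\zeta_n/n$ are a.s. bounded above. The martingale $\sum(\zeta_n-I_nE|Y(0)|)/n$ converges and $E|Y(0)|>0$. Hence $\sum I_n/n<\infty$, and by Kronecker's lemma the visits to $0$ contribute $o(n^{2\gamma})$ to $V_n$.

**5. Two counterexamples.** This section is not needed for the proof. It shows that the theorem cannot be proved as it was printed.

Take $A=\alpha=1$, let the $Z_n$ be independent $N(0,1)$ variables, and write $M(x)=x-q(x)$. Then $\sigma_A=1$, $nD_n=\sum_{j\le n}b_j$, and

$$nX_{n+1}=\sum_{j\le n}Z_j-nD_n+Q_n,\qquad\text{where } Q_n=\sum_{j\le n}q(X_j). \tag{15}$$

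By the classical law of the iterated logarithm, $\limsup\pm(nr_n)^{-1}\sum_{j\le n}Z_j=1$ a.s. for either sign. Both examples satisfy all the printed hypotheses of Anbar's Theorem 2, with $K_1=\frac23$, and also his condition (18).

(a) *The constant in* (3) *cannot be lowered.* Let $q=0$, $b_1=b_2=0$ and $b_n=\frac12\lambda r_n$ for $n\ge3$, where $2^{-1/2}<\lambda<1$. Then $D_n\sim\lambda r_n$, so Anbar's conditions (11) and (22) both hold. But (15) gives $\limsup X_{n+1}/r_n=1-\lambda>0$ a.s.

(b) *Condition* (4) *cannot be omitted.* Let $q(x)=\frac14\min(x^2,|x|)$. Start with $b_n=n^{-1/3}$. For each $N=4,4^2,4^3,\cdots$, add $N^{7/8}$ to $b_N$ and subtract it from $b_{2N}$. Then (7) holds, and so does (3), because $D_n\ge n^{-1/3}$.

Consider a path on which $\sum_{j\le n}Z_j=O(n^{2/3})$, and suppose that $X_{2N+1}\le0$ for infinitely many of these $N$. Along them, (15) gives $Q_{2N}=O(N^{2/3})$. Since $q\ge0$, a second use of (15) shows that

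$$nX_{n+1}=-N^{7/8}+O(N^{2/3})\qquad\text{uniformly for } N\le n<2N.$$

For large $N$, therefore, $|X_{n+1}|\ge\frac13N^{-1/8}$ throughout this range. Thus $Q_{2N}\ge N^{3/4}/36$, a contradiction. Hence $X_n>0$ infinitely often, with probability one.
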